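# ON RATES AND CONVOLUTION THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolution theorem exhibits a distribution which is a factor of every uniformly attainable limit distribution. We consider all models with i.i.d. observations in which some estimator sequence of a real functional has a uniform limit distribution at a given rate $n^\alpha L(n)$, with $L$ slowly varying. We determine which distributions occur as such a factor in at least one of these models. They are the point masses if $0<\alpha<1/2$, the normal distributions if $1/2\le\alpha<1$, and all distributions integrating $\exp(c|w|^{1/\alpha})$ for some $c>0$ if $\alpha\ge1$. The models need not be smooth, dominated or parametric, and the factor need not itself be attainable.

*Key words and phrases:* Convolution theorem, rates of convergence, nonregular models, Bernstein–von Mises theorem.

## 1. Introduction

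Suppose that a real functional $\kappa(P)$ is to be estimated from $n$ independent observations whose distribution $P$ belongs to a family $\mathfrak P$. Under local asymptotic normality, the limit distributions of all regular estimator sequences have a common normal convolution factor (Hájek (1970), Inagaki (1970)). For the endpoint of a uniform distribution they have a common exponential factor (see Millar (1983)). Le Cam (1972), using a theorem of Boll (1955), traced such results to the shift structure of the limit experiment, and normality plays no role in his argument. Janssen and Ostrovski (2013) give further non-Gaussian and infinite dimensional versions.

These theorems start from a known limit experiment. They leave open which factors the i.i.d. structure permits at all, and whether a suitable nonregular or nonparametric model might produce a new one.

Pfanzagl (1999) discovered that the rate alone restricts the limit distributions. By averaging estimators computed from disjoint blocks, he showed that a centered limit distribution with enough moments cannot be attained uniformly at an optimal rate $n^\alpha L(n)$ with $\alpha<1/2$. For $\alpha=1/2$ he showed, again under moment conditions, that a maximally concentrated limit distribution is normal. In view of the exponential example he expected no results of this kind for $\alpha>1/2$.

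We show that for convolution theorems normality persists up to $\alpha=1$, and we determine the possible factors for every $\alpha>0$. Assume that some limit distribution is uniformly attainable. If $\alpha<1$, then every common factor of the uniformly attainable limit distributions is normal, whatever the model. At $\alpha=1$ all restrictions on the shape disappear. Every distribution with an exponential moment, for instance a two-point distribution or the Cantor distribution, is then the factor in a convolution theorem for some model. For $\alpha>1$, too, there is only a tail condition. We do not determine which factors can themselves be attained when $\alpha\ge1$.

A related question concerns limits of posterior distributions. Ghosal *et al.* (1995) study their existence in parametric families. Kleijn and Knapik (2012) obtain exponential limits at the rate $n$ in semiparametric models. Reiß and Schmidt-Hieber (2020), working with growing dimension, obtain normal limits at rates between $n^{1/2}$ and $n$ in a boundary model. As a side result we show that, for a fixed prior and $\alpha<1$, a nonrandom posterior limit is almost everywhere normal, provided some estimator sequence has pointwise limit distributions at the same rate.

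The use of disjoint blocks is taken from Pfanzagl (1999). Instead of averaging the block estimators, we condition on their differences, including very improbable values of these. For the converse we construct models in which all uniformly attainable limit distributions have characteristic functions with bounded support.

The main result is stated in Section 2. Sections 3 and 4 treat the cases $\alpha<1$ and $\alpha\ge1$. Section 5 discusses other versions of the concept of a bound, among them posterior limits. The proofs of the theorems are in Section 6.

## 2. The main result

We write $P\circ f$ for the distribution of $f$ under $P$, and $\|P-P'\|:=\sup_A|P(A)-P'(A)|$. Let $\Psi$ be the class of functions $\psi:\mathbb R\to[0,1]$ with Lipschitz constant at most 1. Weak convergence is metrized by
$$d(Q,Q'):=\sup_{\psi\in\Psi}\Big|\int\psi\,dQ-\int\psi\,dQ'\Big|.$$
A distribution $W$ *divides* $Q$ if $Q=W*\varrho$ for some distribution $\varrho$. Point masses count as normal distributions.

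A *model* consists of a family $\mathfrak P$ of probability measures on an arbitrary measurable space, a functional $\kappa:\mathfrak P\to\mathbb R$, a nonincreasing sequence $\mathfrak P_n\subset\mathfrak P$, and a point $P_0\in\bigcap_n\mathfrak P_n$. Both global uniformity and uniformity on shrinking neighbourhoods of $P_0$ are thus covered. Throughout we fix a rate
$$c_n=n^\alpha L(n),\qquad \alpha>0,\quad L\text{ slowly varying}.\tag{2.1}$$

DEFINITION 2.1. A tight family $\{Q_P:P\in\mathfrak P\}$ of distributions on $\mathbb R$ is *attainable* if there is an estimator sequence $\kappa^{(n)}$ with
$$\lim_{n\to\infty}\sup_{P\in\mathfrak P_n}d\big(P^n\circ c_n(\kappa^{(n)}-\kappa(P)),\,Q_P\big)=0.\tag{2.2}$$

DEFINITION 2.2. A distribution $W$ is a *convolution bound* if at least one family is attainable, and $W$ divides $Q_{P_0}$ for every attainable family. The bound is *attained* if $W=Q_{P_0}$ for one of these families.

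Let $\mathfrak W_\alpha$ denote the class of

- all point masses, if $0<\alpha<1/2$;
- all normal distributions, if $1/2\le\alpha<1$;
- all distributions $W$ with $\int\exp(c|w|^{1/\alpha})\,W(dw)<\infty$ for some $c>0$, if $\alpha\ge1$.

THEOREM 2.1. *For every rate (2.1) the following holds.*

(i) *In every model, every convolution bound belongs to $\mathfrak W_\alpha$.*

(ii) *Every $W\in\mathfrak W_\alpha$ is a convolution bound in some model with $\mathfrak P_n\equiv\mathfrak P$. If $W$ is normal, the model can be chosen so that the bound is attained.*

Part (i) follows from a statement about countably many explicit modifications of one estimator sequence $\kappa^{(n)}$. Choose integers $m\ge2$ and $r\ge1$, positive rationals $\lambda_1,\dots,\lambda_m$ with sum at most 1, and a closed box $A\subset\mathbb R^{m-1}$ with rational vertices. Take disjoint blocks of $k_i=\lfloor\lambda_in\rfloor$ observations, and let $T_i$ be the value of $\kappa^{(k_i)}$ on the $i$-th block. We call
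$$\hat\kappa^{(n)}:=T_1+rc_n^{-1}\operatorname{dist}\big(c_n(T_2-T_1,\dots,T_m-T_1),\,A\big)\tag{2.3}$$
a *derived sequence*. It is defined for all large $n$.

THEOREM 2.2. *If $P^n\circ c_n(\kappa^{(n)}-\kappa(P))$ converges weakly for a given $P$, then the same is true for each derived sequence. Any distribution dividing the limits of all derived sequences at this $P$ belongs to $\mathfrak W_\alpha$. If $\kappa^{(n)}$ attains a family in the sense of Definition 2.1, then so does each derived sequence.*

The threshold $\alpha=1$ has a simple source. A block containing the fraction $\lambda$ of the sample can tilt the conditional distribution of the error by an exponential factor with slope of order $\lambda^\alpha$. If $\alpha<1$, many small blocks produce any prescribed slope while using a negligible part of the sample.

## 3. The case $\alpha<1$

COROLLARY 3.1. *Let $\alpha<1$, and assume that some family is attainable.*

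(i) *There is $\sigma_0\in[0,\infty)$ such that the convolution bounds are exactly the normal distributions with variance at most $\sigma_0^2$. In particular, an attainable limit distribution at $P_0$ which divides all others is normal.*

(ii) *If some attainable $Q_{P_0}$ vanishes on a nondegenerate interval, then $\sigma_0=0$.*

PROOF. A normal distribution with variance $\sigma^2$ divides $Q$ if and only if $e^{\sigma^2s^2/2}\int e^{isx}Q(dx)$ is a characteristic function. The set of such $\sigma\ge0$ is a compact interval containing 0. Together with Theorem 2.1 (i) this gives (i). A distribution with a nondegenerate normal factor has a positive density, which gives (ii). □

The last assertion of (i) is a counterpart of Proposition 3.1 in Pfanzagl (1999), with divisibility in place of concentration on intervals. It needs no moment conditions, and it extends to $1/2<\alpha<1$.

*Example 3.1.* Consider the location family generated by a density $p$ on $(0,\infty)$ with $p(x)\sim Cx^{\beta-1}$ as $x\downarrow0$, where $1<\beta<2$. For gamma and Weibull densities of this type the optimal rate is $n^{1/\beta}$ (see Ibragimov and Has'minskii (1981), Chapter VI). At this rate the sample minimum attains, uniformly, a limit distribution concentrated on $(0,\infty)$. By Corollary 3.1, the only convolution bounds are point masses. The exponential bound for $\beta=1$ and the normal bound for $\beta>2$ are therefore not linked by nondegenerate bounds for $1<\beta<2$, not even by unattainable ones.

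*Remark 3.1.* Let $\kappa$ take its values in a separable Banach space, with the corresponding definitions. Given a continuous linear functional $\ell\ne0$, choose $e$ with $\ell(e)=1$. In (2.3), replace $T_i-T_1$ by $\ell(T_i-T_1)$ and multiply the correction term by $e$. The resulting sequences converge uniformly, by step (a) in the proof of Theorem 2.2. Their images under $\ell$ are the derived sequences of $\ell(\kappa^{(n)})$. Hence $W\circ\ell$ is normal for every convolution bound $W$. For $\alpha<1$, all convolution bounds on such a space are Gaussian measures.

## 4. The case $\alpha\ge1$

For a given rate, a single model yields all of $\mathfrak W_\alpha$ up to scale. Let $W_\varepsilon$ denote the image of $W$ under $w\mapsto\varepsilon w$.

PROPOSITION 4.1. *For every rate (2.1) with $\alpha\ge1$ there is a model with $\mathfrak P_n\equiv\mathfrak P$ in which some family is attainable, and which has the following properties.*

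(i) *For every attainable family, the characteristic function of $Q_{P_0}$ vanishes outside $[-9,9]$.*

(ii) *If $W\in\mathfrak W_\alpha$, then $W_\varepsilon$ is a convolution bound for all sufficiently small $\varepsilon>0$.*

The proof is in Section 6. The model is artificial. Its purpose is to show that independence and the rate imply nothing beyond the tail condition.

*Remark 4.1.* Attained bounds are subject to further restrictions. If $\kappa^{(n)}$ attains $W$, then $\kappa^{(\lfloor\lambda n\rfloor)}$ attains $W_{\lambda^{-\alpha}}$ for $0<\lambda<1$. An attained bound thus divides all its dilations by factors greater than 1, which means that it is self-decomposable. For $\alpha<1$, Theorem 2.1 also classifies the attained bounds. For $\alpha\ge1$ their classification remains open.

## 5. The concept of a "convolution bound"

Definition 2.2 requires an attainable family, since otherwise every distribution would be a bound. It does not require the rate to be optimal. If a nondegenerate bound exists, however, no estimator sequence has errors of order $o(1/c_n)$ in probability, uniformly on $\mathfrak P_n$, because such a sequence would attain $\delta_0$.

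The choice of the competing estimators matters little. Suppose that only limits independent of $P$ are admitted, as in the usual notion of regularity. Then Theorem 2.1 remains true, because the limit of a derived sequence is a function of $Q_P$ alone, and the models constructed for (ii) admit a constant attainable family.

There are also convolution theorems which admit every pointwise convergent estimator sequence and assert that $W_P$ divides its limit for almost all $P$ (see van der Vaart (1998), Section 8.6). There are only countably many derived sequences. Hence Theorem 2.2 gives $W_P\in\mathfrak W_\alpha$ for almost all $P$, provided one pointwise convergent sequence exists.

Limits of posterior distributions are bounds of this kind. Equip $\mathfrak P$ with the $\sigma$-field generated by the maps $P\mapsto P(A)$. Let $\kappa$ be measurable, and let $\Pi$ be a prior distribution not depending on $n$. For arbitrary centering statistics $\tilde\kappa^{(n)}$, let $W^{(n)}$ be the posterior distribution of $c_n(\tilde\kappa^{(n)}-\kappa(P))$.

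PROPOSITION 5.1. *Assume that for $\Pi$-almost all $P$ there is a nonrandom distribution $W_P$ with $d(W^{(n)},W_P)\to0$ in $P^n$-probability. Assume further that there is an estimator sequence $\kappa^{(n)}$ such that $P^n\circ c_n(\kappa^{(n)}-\kappa(P))$ converges weakly for $\Pi$-almost all $P$. Then $W_P\in\mathfrak W_\alpha$ for $\Pi$-almost all $P$.*

PROOF. Let $\hat\kappa^{(n)}$ be a derived sequence, with limits $R_P$. We work under the joint distribution of $P$ and the observations. The pair $\theta:=(W_P,R_P)$ is a measurable function of $P$, being an almost everywhere limit of such functions. As in Doob (1949), the law of large numbers shows that $\theta$ is almost surely a function of the infinite sample. Hence there are statistics $\theta_n$, based on $n$ observations, which converge to $\theta$ in probability.

Put $Z_n:=c_n(\tilde\kappa^{(n)}-\kappa(P))$ and $D_n:=c_n(\hat\kappa^{(n)}-\tilde\kappa^{(n)})$. Both $Z_n$ and $D_n+Z_n$ converge in distribution. Along a subsequence, therefore, $(\theta,D_n,Z_n)$ converges in distribution to some $(\theta,D,Z)$, with $\theta=(W,R)$. For bounded continuous $F$ and $\psi\in\Psi$,
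$$E\big[F(\theta_n,D_n)\psi(Z_n)\big]=E\Big[F(\theta_n,D_n)\int\psi\,dW^{(n)}\Big].$$
Passing to the limit, we find that, given $\theta$, the variable $Z$ has distribution $W$ and is independent of $D$. Given $\theta$, the sum $D+Z$ has distribution $R$. Thus $W_P$ divides $R_P$ for almost all $P$, and Theorem 2.2 applies. □

*Example 5.1.* The assumption on $\kappa^{(n)}$ cannot be omitted. Let the parameter consist of $\vartheta$, uniform on $(1,2)$, and an independent Brownian path $B$. An observation is $(y,B(y))$, where $y-\vartheta$ is standard exponential, and $\kappa=B(\vartheta)$. The posterior distribution of $n(y_{\min}-\vartheta)$ is asymptotically exponential. Given $\vartheta$ and the data, $B(y_{\min})-\kappa$ is normal, with mean of order $y_{\min}-\vartheta$ and variance asymptotically equal to $y_{\min}-\vartheta$. At the rate $n^{1/2}$, the posterior limit is therefore a Laplace distribution.

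## 6. Lemmas and proofs

We use the theorems of Vitali, Hadamard and Phragmén–Lindelöf (see Titchmarsh (1939)). We also use the theorem of Marcinkiewicz: a characteristic function which is the exponential of a polynomial belongs to a normal distribution (see Lukacs (1970), Section 7.3).

### 6.1 *Necessity*

PROOF OF THEOREM 2.2. (a) *Convergence.* Given a distribution $Q$, let $\xi_1,\dots,\xi_m$ be independent with distribution $Q$, and put
$$Y_i:=\lambda_i^{-\alpha}\xi_i,\qquad D:=(Y_2-Y_1,\dots,Y_m-Y_1).$$
Let $Q'$ be the distribution of $Y_1+r\operatorname{dist}(D,A)$. The map $Q\mapsto Q'$ is weakly continuous and therefore preserves tightness. Since $c_n/c_{k_i}\to\lambda_i^{-\alpha}$, the sequence (2.3) has the limit $Q'$ if $\kappa^{(n)}$ has the limit $Q$.

Now assume (2.2), and let $P_n\in\mathfrak P_n$. Every subsequence contains a further one along which $Q_{P_n}$ converges to some $Q$. Because $\mathfrak P_n\subset\mathfrak P_{k_i}$, the distribution of $c_{k_i}(T_i-\kappa(P_n))$ under $P_n^n$ then converges to $Q$. Hence both the distribution of $c_n(\hat\kappa^{(n)}-\kappa(P_n))$ and $Q'_{P_n}$ converge to $Q'$. This proves the assertion on uniformity.

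(b) *A class of measures divisible by $W$.* Fix $Q$, and let $W$ divide all the distributions $Q'$. Let $\mathcal C$ be the class of measures $W*\varrho$ with $\varrho$ a finite measure. It is a convex cone and invariant under translations. It contains every vague limit of a sequence $W*\varrho_k$ with bounded masses. To see this, pass to a vaguely convergent subsequence of $\varrho_k$, and note that convolution with $W$ maps $C_0(\mathbb R)$ into itself.

For $\varphi\ge0$ put $\mu_\varphi(B):=E[\varphi(D)1_B(Y_1)]$. As $r\to\infty$, $Q'$ converges vaguely to $\mu_{1_A}$, so $\mu_{1_A}\in\mathcal C$. By monotone approximation this extends to half-open rational boxes. Approximation by step functions then gives $\mu_\varphi\in\mathcal C$ for all continuous $\varphi\ge0$ with compact support.

This property persists if independent standard logistic variables are added to the $\xi_i$. Indeed, conditionally on the added variables, the new $\mu_\varphi$ is a translate of an old $\mu_{\varphi(\cdot+t)}$. These measures have bounded masses and depend continuously on the added variables, so their mixture is a limit of finite mixtures.

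The logistic density $\ell$ satisfies $|\ell'|\le\ell$ and $|\ell''|\le\ell$. The new $\xi_i$ therefore have a positive, twice continuously differentiable density $q$ which vanishes at infinity, and $b:=\log q$ satisfies
$$|b'|\le1,\qquad|b''|\le2.\tag{6.1}$$
The density of $(Y_1,D)$ at $(z,t_2,\dots,t_m)$ is now proportional to $\prod_iq(\lambda_i^\alpha(z+t_i))$, where $t_1=0$. Let $\varphi$ run through an approximate identity at $(t_2,\dots,t_m)$. Then translate $z$, and approximate real $\lambda_i$ from below by rationals. Identifying measures with their densities, we obtain for $m\ge2$
$$z\mapsto\prod_{i=1}^mq(y_i+u_iz)\ \text{ belongs to }\mathcal C\quad\text{if } y_i\in\mathbb R,\ u_i>0,\ \sum_{i=1}^mu_i^{1/\alpha}\le1.\tag{6.2}$$

Let $y_0$ maximize $q$, and put $q_0(z):=q(y_0+z)/q(y_0)$. Choose $a>0$ such that $q_0(z)\le e^{-2}$ for $|z|\ge a$.

(c) *The case $\alpha\ge1$.* By (6.2), $q_0(m^{-\alpha}z)^m$ belongs to $\mathcal C$. By (6.1), its integral is at least $2m^{\alpha-1}$. Its integral over $|z|>am^\alpha$ is at most $e^{-2(m-1)}m^\alpha/q(y_0)$. So $W$ divides a distribution with mass at most $Ce^{-m}$ outside $[-am^\alpha,am^\alpha]$.

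Consequently $W$ has mass at most $Ce^{-m}$ outside some interval of length $2am^\alpha$. For large $m$ these intervals meet a fixed bounded interval of positive $W$-measure. Hence $W\{|w|>3am^\alpha\}\le Ce^{-m}$ for large $m$, which implies $W\in\mathfrak W_\alpha$.

(d) *The case $\alpha<1$.* Choose $\beta$ with $1<\beta<\min\{2,1/\alpha\}$, and put $m_j:=\lceil2^{j\beta}\rceil$. Choose $j_0$ with $\sum_{j\ge j_0}m_j2^{-j/\alpha}\le1/2$, and define
$$f(z):=\prod_{j\ge j_0}q_0(2^{-j}z)^{m_j}.$$
All factors are at most 1. Since $b'(y_0)=0$, (6.1) gives $f(z)\ge\exp(-z^2\sum_jm_j4^{-j})>0$. If $a2^j\le|z|<a2^{j+1}$ with $j\ge j_0$, the $j$-th factor alone yields
$$f(z)\le\exp\big(-(|z|/2a)^\beta\big).\tag{6.3}$$

We claim that
$$e^{tz}f(z)\ \text{ belongs to }\mathcal C\quad\text{for every }t\in\mathbb R.\tag{6.4}$$
For $t=0$ this follows from (6.2) by monotone convergence. For $t\ne0$, choose $y$ such that $s:=t/b'(y)$ is defined and positive. This is possible because $b'$ takes both signs. Since $\alpha<1$, we have $m(s/m)^{1/\alpha}\le1/2$ for large $m$. By (6.2) and monotone convergence, $\mathcal C$ then contains
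$$f(z)\,\big[q(y+sz/m)/q(y)\big]^m.$$
As $m\to\infty$, the second factor converges to $e^{tz}$ and is bounded by $e^{s|z|}$. Hence (6.4) follows from (6.3) by dominated convergence.

By (6.3), $F(\zeta):=\int e^{\zeta z}f(z)\,dz$ is an entire function of finite order, and $F(0)>0$. Write the measure in (6.4) as $W*\varrho_t$. Let $M$ and $M_t$ be the moment generating functions of $W$ and $\varrho_t$. For real $\zeta$, Tonelli's theorem gives
$$F(t+\zeta)=M(\zeta)M_t(\zeta).\tag{6.5}$$
Both factors are positive, hence both are finite. So they are entire, and (6.5) holds for all complex $\zeta$.

A zero $\zeta$ of $M$ would make $F$ vanish on the line $\zeta+\mathbb R$, which is impossible. Moreover, Jensen's inequality gives $M_0(x)\ge c\,e^{-C|x|}$ for real $x$. Since $|M(\zeta)|\le M(\operatorname{Re}\zeta)$, it follows from (6.5) that $M$ has finite order. By Hadamard's theorem, $M$ is the exponential of a polynomial. By the theorem of Marcinkiewicz, $W$ is normal.

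(e) *The case $\alpha<1/2$.* Suppose that the normal distribution $W$ has variance $\sigma^2>0$. Then the logarithm of the density of any nonzero member of $\mathcal C$ becomes convex when $z^2/2\sigma^2$ is added. Since $b$ tends to $-\infty$ in both directions, there is $y$ with $b''(y)<0$. Applying this to $q(y+m^{-\alpha}z)^m$ at $z=0$, we obtain $m^{1-2\alpha}b''(y)\ge-\sigma^{-2}$ for all $m\ge2$. This is a contradiction. □

This also proves Theorem 2.1 (i).

### 6.2 *Assembling a model*

The next lemma lets us impose conditions on the attainable limits one at a time. Each is imposed by an experiment which has to be controlled only up to a finite sample size $N$.

Fix distributions $Q$ and $G_0$ on $\mathbb R$. A *scheme* consists of families $\mathfrak M_N$ of distributions on $\mathbb R$, given for all large $N$, and functionals $h:\mathfrak M_N\to[-H,H]$, with $H$ independent of $N$. We require that $\sup_{G\in\mathfrak M_N}\|G-G_0\|\to0$. We also require that for every $k\le N$ there is a randomized statistic $S_k$ of $k$ observations, which may depend on $N$, such that
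$$d\big(\mathcal L_G(S_k-(k/N)^\alpha h(G)),\,Q\big)\le1/k\qquad\text{for }G\in\mathfrak M_N.\tag{6.6}$$
Here $\mathcal L_G$ denotes the distribution under independent observations from $G$.

LEMMA 6.1. *Given countably many schemes with the same $Q$ and $G_0$, there is a model with $\mathfrak P_n\equiv\mathfrak P$ in which the constant family $Q$ is attainable and the following holds. Let $\{R_P\}$ be any attainable family, and put $R:=R_{P_0}$. Then for each scheme there are randomized statistics $S_N^*$ of $N$ observations such that, along a sequence $N\to\infty$,*
$$\sup_{G\in\mathfrak M_N}d\big(\mathcal L_G(S_N^*-h(G)),\,R\big)\to0.\tag{6.7}$$

PROOF. We shall disclose the value of the functional once the sample size passes $N$, and conceal it until shortly before. The device is an elementary form of secret sharing (cf. Shamir (1979)).

*The model.* By the uniform convergence theorem for regularly varying functions (Bingham *et al.* (1987), Theorem 1.5.2),
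$$\eta_N:=N^{-\alpha/4}+\max_{k\le N}\big|c_k/c_N-(k/N)^\alpha\big|\to0.$$
List the schemes so that each occurs infinitely often. For the $j$-th entry choose a large $N=N_j\ge j$ such that $H\eta_N$, $H/c_N$ and $\sup_{\mathfrak M_N}\|G-G_0\|$ are smaller than $1/(2j)$. Suppressing the index $j$, put
$$m:=\lceil N^{1/2}\rceil,\qquad l:=\log m,\qquad p:=m(l+l^{1/2})/N.$$
We may assume $N^{-1/2}\le p<1$. Note that $p\to0$ as $j\to\infty$.

Let $G\in\mathfrak M_N$, and let $s\in(\mathbb R/\mathbb Z)^m$ satisfy $\sum_is_i=h(G)/c_N$ modulo 1. We call the $s_i$ *shares*. Define $P_{j,G,s}$ as the distribution of a triple $(x,u,v)$ with independent components:

- $x$ has distribution $G$;
- $u$ is uniform on $(0,1)$;
- $v$ is blank with probability $1-p$, and equals $(j,i,s_i)$ with probability $p/m$ for each $i\le m$.

Put $\kappa(P_{j,G,s}):=h(G)/c_N$. This value lies in $(-1/2,1/2)$, so it is determined by the shares. Under $P_0$, let $x$ have distribution $G_0$, let $u$ be as before, and let $v$ be blank. Put $\kappa(P_0):=0$. The family $\mathfrak P$ consists of $P_0$ and all $P_{j,G,s}$. The component $u$ supplies any randomization that is needed.

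*Attainability of $Q$.* Generate $\xi$ with distribution $Q$. If all $v$ in the sample are blank, use the estimate $\xi/c_n$. If all shares have appeared, use $\kappa+\xi/c_n$. In the remaining case $j$ is known, and we use $S_n/c_n$ if $n\le N$, and 0 if $n>N$.

Under $P_0$ the standardized error has distribution $Q$. Under $P_{j,G,s}$, conditioning on the $v$'s and using (6.6) shows that its distance from $Q$ is at most $1/n+e_{j,n}$, where
$$e_{j,n}:=(1-p)^n\min\{1,Hc_n/c_N\}+\min\{1,me^{-np/m}\}\big(H\eta_N+1_{\{n>N\}}\big).$$
For fixed $j$ we have $e_{j,n}\to0$ as $n\to\infty$. Distinguishing $n\le N^{3/4}$ and $n>N^{3/4}$ in the first term, we also find
$$\sup_ne_{j,n}\le2H\eta_N+\exp(-N^{1/4})+\exp(-l^{1/2}),$$
which tends to 0 as $j\to\infty$. Hence $\sup_je_{j,n}\to0$ as $n\to\infty$.

*Proof of (6.7).* Let $\kappa^{(n)}$ attain $\{R_P\}$, and denote the supremum in (2.2) by $\varepsilon_n$. For every $k$,
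$$d(R_P,R)\le2\varepsilon_k+k\|P-P_0\|+c_k|\kappa(P)|.$$
Therefore $R_P\to R$ for $P=P_{j,G,s}$ as $j\to\infty$, uniformly in $G$ and $s$.

Let $n_j:=\lfloor m(l-l^{1/2})/p\rfloor$. Then $n_j\le N$ and $c_N/c_{n_j}\to1$. The number of shares missing from a sample of size $n_j$ has expectation $m(1-p/m)^{n_j}\to\infty$. Its variance is at most its expectation, because the events that individual shares are missing are negatively correlated. So some share is missing with probability tending to 1.

Now draw $s$ uniformly from the vectors with the prescribed sum. Any $m-1$ shares are then independent and uniform. Up to an error tending to 0 in total variation, uniformly in $G$, the $v$'s therefore have the distribution which they would have if all $m$ shares were independent and uniform. This distribution does not involve $G$, so it can be simulated.

Let $S_N^*$ be $c_N\kappa^{(n_j)}$, evaluated at $n_j$ observations from $G$ together with simulated $u$'s and $v$'s. Since $d$ is convex, the preceding facts imply (6.7). □

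### 6.3 *Sufficiency*

Throughout this subsection, $\lambda:=k/N$.

LEMMA 6.2. *For $\alpha\ge1$ there is a positive probability density $q$ such that, for all $x,a\in\mathbb R$ and $r\ge1$,*
$$|q^{(r)}(x)|\le(4e)^{-r}q(x),\qquad q(x-a)\le\exp(|a|^{1/\alpha})\,q(x).\tag{6.8}$$

PROOF. Let $q_1$ be the probability density proportional to $(\cosh1-\cos x)/(1+x^2)$. It extends to an entire function with $|q_1(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}/(1+|\zeta|^2)$, and $q_1(x)\ge c/(1+x^2)$ on $\mathbb R$. Thus
$$|q_1(x+\zeta)|\le C'(1+|\zeta|^2)\,e^{|\operatorname{Im}\zeta|}\,q_1(x).$$
Cauchy's estimate on a circle of radius $r$ gives $|q_1^{(r)}|\le C_1^rq_1$. Moreover,
$$\log\frac{q_1(x-a)}{q_1(x)}\le\min\big\{C_1|a|,\ \log(C'(1+a^2))\big\}\le C_2|a|^{1/\alpha}.$$
Take $q(x):=\varepsilon q_1(\varepsilon x)$ with $\varepsilon$ small. □

LEMMA 6.3. *For $\alpha\ge1$ there is a model with $\mathfrak P_n\equiv\mathfrak P$ in which a constant family is attainable and the following holds. If $\{R_P\}$ is attainable, $R:=R_{P_0}$ and $\psi\in\Psi$, then $g(a):=\int\psi(x+a)R(dx)$ extends to an entire function, and*
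$$g(a)\le\exp(|a|^{1/\alpha})\,g(0)\qquad\text{for }a\in\mathbb R,\tag{6.9}$$
$$|g(\zeta)|\le e^{9|\zeta|}\,g(0)\qquad\text{for }\zeta\in\mathbb C.\tag{6.10}$$

PROOF. Let $Q$ have the density $q$ of Lemma 6.2, and let $G_0:=\delta_0$. We apply Lemma 6.1 to the schemes defined in (a) and (b) below. For any of them, let $\phi_N$ be the conditional expectation of $\psi(S_N^*)$, given the $N$ observations. Then $0\le\phi_N\le1$, and along the sequence in (6.7),
$$\sup_{G\in\mathfrak M_N}\Big|\int\phi_N\,dG^N-g(h(G))\Big|\to0.\tag{6.11}$$

(a) *Two-point schemes.* For each rational $a\ne0$, let $\mathfrak M_N:=\{\delta_0,G\}$, where $G$ is the distribution on $\{0,1\}$ with $G\{0\}=\exp(-|a|^{1/\alpha}/N)$. Put $h(\delta_0):=a$ and $h(G):=0$.

Let $\pi:=\exp(-\lambda|a|^{1/\alpha})$. If all $k$ observations are 0, draw $S_k$ from $q(\cdot-\lambda^\alpha a)$. Otherwise draw it from $[q-\pi q(\cdot-\lambda^\alpha a)]/(1-\pi)$, which is a probability density by (6.8). Then (6.6) holds without error.

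Since $\delta_0^N\le\exp(|a|^{1/\alpha})G^N$, relation (6.11) yields (6.9) for rational $a$. By continuity it holds for all $a$.

(b) *An analytic scheme.* Let $\Omega:=\mathbb C\setminus[1,\infty)$. For $\zeta\in\Omega$ and $0\le t\le1$ put
$$u_\zeta(t):=\int_0^1\frac{\zeta\,ds}{1-st\zeta},\qquad V(\zeta):=|\zeta|+\int_0^1|u_\zeta'(t)|\,dt.$$
Then $u_\zeta(0)=\zeta$ and $tu_\zeta(t)=-\log(1-t\zeta)$. The function $V$ is locally bounded on $\Omega$. If $\operatorname{Re}\zeta\le0$, then $|1-st\zeta|^2\ge1+s^2t^2|\zeta|^2$, and hence
$$V(\zeta)\le|\zeta|+\int_0^1\!\!\int_0^1\frac{s|\zeta|^2}{1+s^2t^2|\zeta|^2}\,dt\,ds\le3|\zeta|.\tag{6.12}$$

Define a complex measure $\Gamma_\zeta$ on $\{0,\dots,N\}$, with total mass 1, by
$$\Gamma_\zeta\{1,\dots,k\}:=1-\exp\big(-u_\zeta(k/N)/N\big),\qquad k=1,\dots,N.$$
Its atoms are holomorphic in $\zeta$. Since $|u_\zeta|\le V(\zeta)$,
$$\tau:=\sum_{k=1}^N|\Gamma_\zeta\{k\}|\le e^{V(\zeta)/N}\,V(\zeta)/N.\tag{6.13}$$
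For real $\zeta\in[0,1/2]$ the function $u_\zeta$ is nonnegative and nondecreasing, so $\Gamma_\zeta$ is a probability measure. Let $\mathfrak M_N$ consist of

- the measures $\Gamma_a$ for $0\le a\le1/2$, with $h=a$;
- their reflections about 0, with $h=-a$;
- all symmetric distributions $G$ on $\{-N,\dots,N\}$ satisfying $G\{0\}\ge1-N^{-1/2}$, with $h=0$.

By (6.13), these converge to $\delta_0$ uniformly as $N\to\infty$.

To verify (6.6), take $l\le N$ observations. Let $\chi_l$ be the indicator that at least one of them lies in $\{1,\dots,l\}$, minus the indicator that at least one lies in $\{-l,\dots,-1\}$. Since $(1-\Gamma_a\{1,\dots,l\})^l=1-la/N$, the expectation of $\chi_l$ is $lh(G)/N$ for every $G\in\mathfrak M_N$.

For $1\le r\le k$, form $r$ disjoint blocks of size $l:=\lfloor k/r\rfloor\ge k/(2r)$. Let $U_r$ be the product of the values of $N\chi_l/l$ on these blocks. It has expectation $h(G)^r$, and $|U_r|\le(2r/\lambda)^r$. Much as in the simulation of one coin by another (Keane and O'Brien (1994)), we insert these unbiased estimators into a power series. We draw $S_k$ from
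$$q(x)+\sum_{r=1}^k\frac{(-\lambda^\alpha)^r\,U_r}{r!}\,q^{(r)}(x).\tag{6.14}$$
By (6.8), $\lambda^\alpha\le\lambda$ and $r^r\le e^rr!$, the $r$-th term is bounded in modulus by $2^{-r}q(x)$. Its integral is 0. So (6.14) is a probability density. Its expectation is the Taylor polynomial of degree $k$ for $q(x-\lambda^\alpha h(G))$. The remainder has $L_1$-norm at most $\sum_{r>k}(4e)^{-r}\le1/k$. This proves (6.6).

(c) *Analytic continuation.* For $\zeta\in\Omega$, let $\Sigma_\zeta$ be the symmetric distribution on $\{-N,\dots,N\}$ with $\Sigma_\zeta\{k\}=|\Gamma_\zeta\{|k|\}|/Z$. The normalizing constant satisfies $1\le Z\le1+3\tau$. The functions $g_N(\zeta):=\int\phi_N\,d\Gamma_\zeta^N$ are holomorphic on $\Omega$, and by (6.13),
$$|g_N(\zeta)|\le\exp\big(3V(\zeta)e^{V(\zeta)/N}\big)\int\phi_N\,d\Sigma_\zeta^N.\tag{6.15}$$
In particular they are locally uniformly bounded. By (6.11) they converge to $g$ on $[0,1/2]$. By Vitali's theorem they converge on $\Omega$ to a holomorphic function.

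For fixed $\zeta$, (6.13) shows that $\Sigma_\zeta\in\mathfrak M_N$ for large $N$. So the integral in (6.15) tends to $g(0)$. By (6.12), the limit function is bounded in modulus by $e^{9|\zeta|}g(0)$ for $\operatorname{Re}\zeta\le0$.

Apply this argument to the translates of $\psi$. For each real $x$, the restriction of $g$ to $[x,x+1/2]$ then extends holomorphically to $x+\Omega$. If two of these intervals overlap, the extensions agree on the smaller of the two domains, by the identity theorem. Hence $g$ extends to an entire function, and (6.10) holds for $\operatorname{Re}\zeta\le0$. The reflected measures give the same bound for $g(-\zeta)$. This proves (6.10). □

LEMMA 6.4. *Let $\alpha\ge1$ and $W\in\mathfrak W_\alpha$. For all sufficiently small $\varepsilon>0$, the distribution $W_\varepsilon$ divides every distribution $R$ such that, for each $\psi\in\Psi$, the function $g$ of Lemma 6.3 is entire and satisfies (6.9) and (6.10).*

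PROOF. Put $\gamma:=1/\alpha$. Let $\mathcal E$ be the space of entire functions $f$ for which $|f(\zeta)|e^{-9|\zeta|}$ is bounded on $\mathbb C$ and $|f(a)|e^{-9|a|^\gamma}$ is bounded on $\mathbb R$. Let $\|f\|$ be the first of these suprema if $\gamma=1$, and the second if $\gamma<1$. For real $w$, the translation $\tau_wf:=f(\cdot+w)$ preserves $\mathcal E$, and $\|\tau_wf\|\le e^{9|w|^\gamma}\|f\|$.

We first show that $\|f'\|\le K\|f\|$, with $K$ depending only on $\gamma$. For $\gamma=1$ this is Cauchy's estimate. For $\gamma<1$, put
$$\omega(\zeta):=9(-i\zeta)^\gamma/\cos(\pi\gamma/2),\qquad\operatorname{Im}\zeta\ge0.$$
The real part of $\omega$ is nonnegative, and it equals $9|\zeta|^\gamma$ on the real axis. The function $f(\zeta)\exp(9i\zeta-\omega(\zeta))$ is of exponential type in the upper half-plane. It is bounded on the positive imaginary axis, and bounded by $\|f\|$ on the real axis. By the Phragmén–Lindelöf theorem, applied first to the two quadrants and then to the half-plane, it is bounded by $\|f\|$ throughout.

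Since $\omega$ is uniformly continuous, it follows that $|f(\zeta)|\le K\|f\|e^{9|a|^\gamma}$ if $a$ is real, $|\zeta-a|\le1$ and $\operatorname{Im}\zeta\ge0$. The lower half-plane is symmetric. Cauchy's estimate now gives the claim.

Integrating the derivative, we obtain
$$\|(1-\tau_w)f\|\le K|w|e^{9|w|^\gamma}\|f\|.\tag{6.16}$$
Since $W\in\mathfrak W_\alpha$, we have $K\int|w|e^{9|w|^\gamma}W_\varepsilon(dw)\le1/2$ for small $\varepsilon$. Put $\Delta:=\delta_0-W_\varepsilon$. For $\psi\in\Psi$ and $r\ge1$,
$$\int\psi\,d(\Delta^{*r}*R)=\int\big[(1-\tau_{w_1})\cdots(1-\tau_{w_r})g\big](0)\;W_\varepsilon(dw_1)\cdots W_\varepsilon(dw_r).$$
By (6.9) and (6.10), $g\in\mathcal E$ and $\|g\|\le g(0)=\int\psi\,dR$. By (6.16), the last display is therefore at most $2^{-r}\int\psi\,dR$ in modulus. As $\psi\in\Psi$ is arbitrary,
$$-2^{-r}R\le\Delta^{*r}*R\le2^{-r}R.$$
Hence $\varrho:=R+\sum_{r\ge1}\Delta^{*r}*R$ converges in total variation and is nonnegative. Finally, $W_\varepsilon*\varrho=\varrho-\Delta*\varrho=R$. □

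PROOF OF PROPOSITION 4.1. Take the model of Lemma 6.3. Assertion (ii) follows from Lemma 6.4. If $\psi$ has compact support, then $g$ is bounded, integrable and of exponential type at most 9. By the Paley–Wiener theorem its Fourier transform vanishes outside $[-9,9]$. Varying $\psi$ gives (i). □

PROOF OF THEOREM 2.1 (ii). If $\alpha\ge1$ and $W\in\mathfrak W_\alpha$, take the model of Proposition 4.1 and replace $\kappa$ by $\kappa/\varepsilon$. This turns the bound $W_\varepsilon$ into $W$. For any $\alpha$, a point mass is an attained bound in a family with one element.

It remains to obtain $\mathcal N(0,\sigma^2)$, $\sigma>0$, as an attained bound for $\alpha\ge1/2$. Other means result from shifting the estimator. Put
$$Q:=G_0:=\mathcal N(0,\sigma^2),\qquad\mathfrak M_N:=\{\mathcal N(hN^{-1/2},\sigma^2):|h|\le1\}.$$
If $\bar x_k$ is the mean of $k$ observations, then $\lambda^\alpha N^{1/2}\bar x_k$ is normal with mean $\lambda^\alpha h$ and variance $\lambda^{2\alpha-1}\sigma^2\le\sigma^2$. Adding independent normal noise gives (6.6) without error. So Lemma 6.1 applies, and $Q$ is attainable in the resulting model.

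We conclude with Bickel's argument for Hájek's theorem (see Roussas (1972)). Let $R$ and $S_N^*$ be as in (6.7), let $\hat R$ be the characteristic function of $R$, and put $Z:=N^{1/2}\bar x_N$. With $E_0$ denoting expectation under $h=0$, we have for real $s$ and $|h|\le1$
$$E_0\exp\big(isS_N^*+(hZ-h^2/2)/\sigma^2\big)\to e^{ish}\hat R(s).$$
The left sides are entire in $h$ and locally uniformly bounded. By Vitali's theorem the convergence extends to $h=-is\sigma^2$, where it reads
$$E_0\exp\big(is(S_N^*-Z)\big)\to e^{\sigma^2s^2/2}\hat R(s).$$
By the continuity theorem, the limit is a characteristic function. Hence $\mathcal N(0,\sigma^2)$ divides $R$. □
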